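# Universal Dynamics in a Two-Neuron Algorithm for Generalized Eigen-Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chatterjee and Roychowdhury proposed two adaptive algorithms for the principal generalized eigenvectors of a pencil $(A,B)$, and analyzed the second. We show that the ordinary differential equation (ODE) of the first, which extends Sanger's rule, can imitate any smooth flow on a closed connected manifold. The imitation takes place on a locally attracting invariant manifold, up to an arbitrarily small error and an additional torus factor. The argument has two parts. We first prove the property for a linear filter in feedback with one squaring element. We then find this loop inside the equation of the second neuron. Two neurons suffice, $B$ can be arbitrarily close to the identity, and the second neuron stays near the *third* eigenvector. The dimension and the largest eigenvalue are large, and depend on the flow and the accuracy. The stochastic algorithm is trapped as well, if it is started near the attractor with small gains and accurate matrix estimates.

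## 1. INTRODUCTION

We ask how far the convergence theory of Chatterjee and Roychowdhury (1996) can be extended. Let $A$ and $B$ be symmetric positive definite $n\times n$ matrices, with generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $B$-orthonormal generalized eigenvectors $\phi_i$. Given running estimates $A_k$ and $B_k$, their algorithms (8) and (10) update an $n\times p$ weight matrix by

$$W_{k+1}=W_k+\eta_k\big(A_kW_k-B_kW_k\mathrm{UT}[W_k^TA_kW_k]\big),\tag{1}$$

$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-B_kW_k\mathrm{UT}[W_k^TA_kW_k]-A_kW_k\mathrm{UT}[W_k^TB_kW_k]\big).\tag{2}$$

Here UT retains the upper triangle, including the diagonal. Column $j$ holds the weights of neuron $j$ and should converge to $\pm\phi_j$. The ODE associated with (1) is

$$\dot W=AW-BW\,\mathrm{UT}[W^TAW].\tag{3}$$

### 1.1 DEFLATION AND GLOBAL CONVERGENCE

The convergence theorem of Chatterjee and Roychowdhury is stated for (2). It assumes that the iterates keep returning to a compact part of the domain of attraction of the solution. It is natural to hope for a theorem that also covers (1) and needs no such assumption.

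Several results encourage this hope. For $B=I$, algorithm (1) is the principal component rule of Sanger (1989). Chen *et al.* (2018) analyzed a stochastic version for one neuron and commuting matrices. Chapman *et al.* (2022) studied the same update under the name GHA-GEP. They proved that, when the earlier columns are exact, the only stable equilibria of column $j$ are $\pm\phi_j$. Gemp *et al.* (2023) gave a global convergence theorem for a different, normalized deflation rule.

A classification of equilibria does not exclude other attractors. We show that (3) has attractors of arbitrary complexity.

### 1.2 FEEDBACK LOOPS AND THE REALIZATION OF FLOWS

When the first neuron has converged, the second obeys

$$\dot w=(A-\lambda_1B\phi_1\phi_1^TB)w-(w^TAw)Bw.$$

Deflation removes $\lambda_1$ from the linear term, but leaves the square $\lambda_1(\phi_1^TBw)^2$ in the normalizing factor. This one square is the source of all the dynamics that we construct.

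Realizing prescribed vector fields on invariant manifolds is an established method. It was used by Poláčik (1995) for parabolic equations, and by Faria and Magalhães (1995) for delay equations. Closest to our argument, Choi and LeBlanc (2006) realized the amplitude equations of multiple Hopf bifurcations in delay equations. These works are free to choose the nonlinearity. Here it is fixed, only a linear filter can be chosen, and the poles of that filter are real. We obtain the necessary freedom from the power balance identity of Manley and Rowe (1956).

The contributions are: (1) a proof that a loop with one squaring element approximately realizes every smooth flow on a closed connected manifold, up to a torus factor; and (2) the same result for (3) with $p=2$ and $B$ near $I$, together with its consequence for the stochastic algorithm. We also check that the phenomenon is absent for $p=1$, for commuting matrices, and for algorithm (2), when the eigenvalues are simple.

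## 2. A FEEDBACK LOOP WITH ONE SQUARING ELEMENT

Fix $\mu>0$. A *filter* consists of a real square matrix $H$ and real vectors $b_0,b_1,c$. It defines the loop

$$\dot\xi_0=v,\qquad \dot\xi_1=v+\mu\xi_1,\qquad \dot u=Hu+b_0v+b_1\xi_1,\tag{4}$$

where $y=c^Tu$ and $v=y^2-2\xi_0$. The unstable scalar $\xi_1$ will be the component of the second neuron along $\phi_2$.

### 2.1 ATTRACTING MANIFOLDS

Let $\Sigma$ be a closed connected invariant $C^1$ manifold. We call it an *attracting manifold* with rates $0\le\alpha<\beta$ if the linearized flow has norm $O(e^{\alpha|t|})$ on $T\Sigma$ for all $t$, and $O(e^{-\beta t})$ on the quotient normal bundle for $t\ge0$. Such a manifold is asymptotically stable. We use three published results.

**(P1)** (Fenichel, 1971; Hirsch *et al.*, 1977.) Let $\Sigma$ be a $C^r$ attracting manifold with $r\alpha<\beta$, where $r=1$ or $2$. For every sufficiently $C^r$-close vector field, the maximal invariant set in a fixed small neighborhood of $\Sigma$ is an attracting manifold $C^r$-close to $\Sigma$.

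**(P2)** (Bates *et al.*, 1998.) A $C^2$ attracting manifold of a $C^1$ semiflow on a Banach space persists, as a $C^1$-close compact invariant manifold, under perturbations of the semiflow that are $C^1$-small near it on bounded time intervals.

In both cases, strict bounds on the rates persist, as one sees by comparing the time-$T$ maps for a large fixed $T$.

**(P3)** (Center manifold theorem; Vanderbauwhede, 1989.) Suppose a smooth family of ODEs is linear at $\delta=0$, with eigenvalues on the imaginary axis and at $-1$. Fix $r$ and a bounded region. For small $\delta$ there is a locally invariant graph over the center subspace. It is jointly $C^r$ in the state and $\delta$, and transverse perturbations decay at rate at least $1/2$.

Now let $f$ be a smooth vector field on a closed connected manifold $\mathcal M$. Put $d=2\dim\mathcal M+2$, and fix $\omega\in\mathbb R^d$ with rationally independent entries.

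**Definition.** An attracting manifold $\Sigma$ *carries $f$ to accuracy $\varepsilon$* if there are a $C^1$ diffeomorphism $\iota:\mathcal M\times\mathbb T^d\to\Sigma$ and an integer $m\ge1$ with the following property. When the flow is lifted by the covering $(q,\vartheta)\mapsto\iota(q,m\vartheta)$, its time-$t$ maps for $0\le t\le1$ are within $\varepsilon$, in $C^1$, of those of

$$\dot q=f(q),\qquad \dot\vartheta=\omega.$$

A family of ODEs *realizes* $f$ if, for every $\varepsilon>0$, some member has such a manifold with $\alpha<1/8$ and $\beta>1/4$.

Until Theorem 1, we assume that $f$ has been slowed down so that its linearized flow grows at a rate less than $1/8$ in both time directions.

### 2.2 PROGRAMMING A BANK OF RESONATORS

Consider the system

$$\dot x_j=i\omega_jx_j+\kappa y^2\ \ (1\le j\le d),\qquad \dot x_s=M_sx_s+b_sy^2,\qquad y=\sum_j(x_j+\bar x_j)+c_s^Tx_s.\tag{5}$$

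Here $x_j,\kappa\in\mathbb C$ and $x_s\in\mathbb R^l$. The matrix $M_s$ is a Jordan block with eigenvalue $-1$, and $b_s$ is a cyclic vector for it. We abbreviate (5) as $\dot x=Mx+by^2$, $y=c^Tx$. Its transfer function is

$$F(s)=\sum_j\Big(\frac{\kappa}{s-i\omega_j}+\frac{\bar\kappa}{s+i\omega_j}\Big)+\frac{\pi(s)}{(s+1)^l},$$

where the choice of $c_s$ makes $\pi$ any real polynomial of degree less than $l$.

Fix $N\ge1$. For $\zeta\in\mathbb C^d$ write $a_j=|\zeta_j|^2$. The *harmonic* of a monomial $\zeta^{\nu'}\bar\zeta^{\nu''}$ is $\nu'-\nu''\in\mathbb Z^d$. A subscript $\nu$ denotes the part of a polynomial with harmonic $\nu$.

The normal form of (5) consists of a polynomial map $X(\zeta)=(\zeta,0)+O(|\zeta|^2)$ and a field $\dot\zeta_j=\zeta_jR_j(a)$, with $\deg R_j\le N$ and $R_j(0)=i\omega_j$. They satisfy

$$\mathcal DX=MX+bY^2\quad\text{modulo degree }2N+2,\qquad Y=c^TX,\tag{6}$$

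where $\mathcal D$ is differentiation along this field. We require the part of $X_j$ with harmonic $e_j$ to be $\zeta_j$. Equation (6) is then solved uniquely, degree by degree. Indeed, the divisor $i\nu\cdot\omega-i\omega_j$ vanishes only for $\nu=e_j$, and those terms determine $R_j$.

**Lemma 1.** *There are $l$ and $\kappa$, with $\mathrm{Re}\,\kappa>0$, such that the following holds. For all real polynomials $Q_1,\dots,Q_d$ of degree at most $N$, with $Q_j(0)=0$ and sufficiently small coefficients, there is a vector $c_s$, depending smoothly on $Q$, for which $F(0)=0$ and $\mathrm{Re}\,R_j=Q_j$.*

**Proof.** Let $\mathcal K=\{\nu\in\mathbb Z^d:2\le|\nu|_1\le2N+1\}$. Introduce complex parameters $\psi_\nu$ for $\nu\in\mathcal K$, with $\psi_{-\nu}=\bar\psi_\nu$. The points $i\nu\cdot\omega$ are distinct. Hence, for suitable $l$, Hermite interpolation gives a real $\pi$, smooth in $(\kappa,\psi)$, such that the following functions have zeros of order at least $N+1$:

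- $F(s)$ at $s=0$;
- $F(s)-\psi_\nu$ at $s=i\nu\cdot\omega$, for $\nu\in\mathcal K$;
- $F(s)-\kappa/(s-i\omega_j)$ at $s=i\omega_j$.

On harmonic $\nu$, the operator $\mathcal D-i\nu\cdot\omega$ raises degrees by at least two. Its $(N+1)$st power therefore vanishes modulo degree $2N+2$. For $\nu\ne\pm e_j$, (6) gives $Y_\nu=F(\mathcal D)S_\nu$, where $S=Y^2$. For $\nu=e_j$, the same formula holds after the coordinate $x_j$ and its pole are separated off. Thus, modulo degree $2N+2$,

$$Y_0=0,\qquad Y_{e_j}=\zeta_j,\qquad Y_\nu=\psi_\nu S_\nu\ \ (\nu\in\mathcal K),\qquad \zeta_jR_j=i\omega_j\zeta_j+\kappa S_{e_j}.\tag{7}$$

Let $\theta_j=\arg\zeta_j$. The average of $Y^2\,\partial Y/\partial\theta_j$ over the angles is zero, so $\sum_\nu\nu_j\overline{Y_\nu}S_\nu=0$. This is the Manley–Rowe identity. Insert (7) and take imaginary parts. For $\kappa=-i$ we obtain

$$2a_j\,\mathrm{Re}\,R_j=2\,\mathrm{Im}(\bar\zeta_jS_{e_j})=\sum_{\nu\in\mathcal K}\nu_j\,(\mathrm{Im}\,\psi_\nu)\,|S_\nu|^2,\tag{8}$$

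modulo degree $N+2$ in $a$.

Consider the point $\kappa=-i$, $\psi\equiv1$. There $\mathrm{Re}\,R=0$ by (8). The recursion (7) shows that all coefficients of $Y$ are nonnegative. Each $\nu\in\mathcal K$ is the sum of some $\pm e_j$ and a vector of length $|\nu|_1-1$. By induction, the monomial of degree $|\nu|_1$ in $S_\nu$ therefore has a coefficient $t_\nu>0$.

Write $\gamma=(|\nu_1|,\dots,|\nu_d|)$. At this point, by (8), the derivative of the vector $(a_j\mathrm{Re}\,R_j)_j$ with respect to $\mathrm{Im}\,\psi_\nu$ is

$$t_\nu^2\,a^\gamma\,\nu+\text{terms of higher degree}.$$

For fixed $\gamma$, the different signs of $\nu$ span all $e_j$ with $\gamma_j>0$. The vectors $a^\gamma e_j$ with $\gamma_j>0$ and $2\le|\gamma|_1\le N+1$ form a basis of the space of all $(a_jQ_j)_j$. Downward induction on the degree shows that the derivative of $\psi\mapsto\mathrm{Re}\,R$ is onto.

The implicit function theorem now gives a smooth solution $\psi(\kappa,Q)$ near $(-i,0)$. Fix $\kappa$ in this neighborhood with positive real part. ∎

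### 2.3 CLOSING THE LOOP

We use the relative powers of the resonators to represent a point of $\mathcal M$. Their total power stabilizes $\xi_1$.

**Lemma 2.** *The loops (4) in which $H$ has spectrum in $\mathrm{Re}\,s\le-1$ realize $f$, with $C^2$ attracting manifolds.*

**Proof.** *Step 1: the target system.* For $a$ in the positive orthant, put $J=\sum_ja_j$ and $\bar v=2(J-\xi_0)$. Consider

$$\dot a_j=a_j(P_j(a)+h),\quad \dot\xi_0=\bar v,\quad \dot\xi_1=\bar v+\mu\xi_1,\quad \dot h=\rho(g_0\bar v+g_1\xi_1-h).\tag{9}$$

By Whitney's theorem we can embed $\mathcal M$ in the open simplex. Extend $f$ to a field $\tilde f$ tangent to the simplex that contracts the directions normal to $\mathcal M$ at rate at least one. With $q=a/J$, first take $P=P^*$, where

$$P_j^*(a)=\tilde f_j(q)/q_j+K(J-1).$$

Then $\dot q=\tilde f(q)$ and $\dot J=J(K(J-1)+h)$. The variables $(J,\xi_0,\xi_1,h)$ form a separate system with equilibrium $(1,1,0,0)$. Its characteristic equation is

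$$(1+s/\rho)(s-K)(s+2)(s-\mu)-2s\big(g_0(s-\mu)+g_1\big)=0.$$

Take $K=1/(2\mu)$, and choose $g_0,g_1$ so that the left side is $(s+1)^3$ when $\rho=\infty$. For a large finite $\rho\ge1$, all four roots have real part less than $-1/2$.

Thus (9), together with $\dot\vartheta=\omega$, has a smooth attracting manifold $\mathcal M\times\mathbb T^d$ with $\alpha<1/8$ and $\beta>1/4$. Its flow is that of $(f,\omega)$.

Now choose polynomials $P_j$ that are as close as desired to $P_j^*$, in $C^2$ near $\mathcal M$, and satisfy $P_j(0)=-2$. These conditions are compatible because $0\notin\mathcal M$. Choose $N$ larger than the degrees of the $P_j$.

*Step 2: the filter.* Let $m$ be a large integer and $\delta=m^{-1/(2N)}$. Define $Q$ by

$$2Q_j(\delta^2a)=\delta^{2N}(P_j(a)+2).$$

The coefficients of $Q$ are polynomials in $\delta$ that vanish at zero. Lemma 1 supplies resonators $(M,b,c_\delta)$, smooth in $\delta$. Use the filter with state $u=(x,h)$ given by

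$$\dot x=(mM-I)x+m\delta bv,\qquad \dot h=\rho(g_0v+g_1\xi_1-h),\qquad y=c_\delta^Tx+\frac{\delta^{2N-1}h}{4\,\mathrm{Re}\,\kappa}.$$

Its spectrum lies in $\mathrm{Re}\,s\le-1$.

Put $\tilde x=x-2\delta M^{-1}b\,\xi_0$. Since $F(0)=0$, we have $c_\delta^T\tilde x=c_\delta^Tx$. Let a prime denote differentiation in the fast time $mt$. On bounded sets,

$$\tilde x'=M\tilde x+\delta b(c_\delta^T\tilde x)^2+\delta^{2N}\Big(\frac{h\,c_\delta^T\tilde x}{2\,\mathrm{Re}\,\kappa}\,b-\tilde x\Big)+O(\delta^{2N+1}).\tag{10}$$

The equations for $\xi_0,\xi_1,h$ acquire the factor $\delta^{2N}$.

*Step 3: averaging.* Substitute $\tilde x=\delta^{-1}X(\delta\zeta)+(0,w)$, with $w\in\mathbb R^l$. By (6), the first two terms of (10) give

$$\zeta_j'=\zeta_jR_j(\delta^2a)+O(\delta^{2N+1}+\delta|w|).$$

The full equation for $w$ is $w'=M_sw+O(\delta^{2N}+\delta|w|)$.

Apply (P3), with $r$ large, on a region invariant under rotations of the $\zeta_j$. Each Taylor coefficient $\Psi$ in $\delta$ of the invariant graph is the unique bounded solution of an equation $(\omega\cdot\partial_\theta-M_s)\Psi=\text{polynomial}$. These coefficients are therefore polynomials, and those of order less than $2N$ vanish. Hence $w$ contributes only $O(\delta^{2N+1})$ to the reduced equations.

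The reduced field also has polynomial Taylor coefficients. Any term that does not commute with the rotations can be removed by a polynomial substitution, whose divisor $i\nu\cdot\omega$ is nonzero. Remove these terms successively at orders $2N,\dots,6N$. The terms of order $2N$ are thereby replaced by their angular averages. The remaining dependence on the angles is $O(\delta^{6N+1})$ in $C^2$.

To leading order, the average of $y^2$ is $2J$. The parenthesis in (10) contributes $\delta^{2N}a_j(h-2)$ to $a_j'$, and $R_j$ contributes $\delta^{2N}a_j(P_j+2)$. In the original time we therefore obtain (9) and $\dot\theta/m=\omega$, with two kinds of error. One is $O(\delta)$ and independent of $\theta$. The other is $O(m\delta^{6N+1})$ in $C^2$.

*Step 4: persistence.* Lift the equations by $\theta=m\vartheta$. The second error becomes $O(m^3\delta^{6N+1})=O(\delta)$ in $C^2$. The lifted field is thus arbitrarily $C^2$-close to the product field of Step 1, and (P1) gives a $C^2$ attracting graph over $\mathcal M\times\mathbb T^d$.

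By its maximality, this graph is invariant under the translations $\vartheta_j\mapsto\vartheta_j+2\pi/m$. It therefore descends to a graph in the variables $(q,\theta)$, with the same rates. The directions eliminated by (P3) contract at rate at least $m/2$. ∎

### 2.4 MOVING THE POLES TO THE REAL AXIS

The filter in Lemma 2 has complex poles, whereas the linearization of (3) at the eigenvectors has real spectrum. We next replace the filter by one whose poles are real and close to $-1$.

**Lemma 3.** *Let $\varepsilon_0>0$. The loops (4) with $H=-D$ and $c\ne0$, where $D$ is diagonal with entries in $[1,1+\varepsilon_0]$, realize $f$.*

**Proof.** Fix a filter and an attracting manifold $\Sigma$ from Lemma 2. The impulse responses are $k_j(t)=c^Te^{tH}b_j$, for $j=0,1$. Each $e^{t/2}k_j(t)$ belongs to $C_0[0,\infty)$.

The functions $e^{t/2}e^{-st}$, for $s\in[1,1+\varepsilon_0]$, span a dense subspace of $C_0[0,\infty)$. Indeed, a finite measure that annihilates them has a Laplace transform vanishing on an interval, so the measure is zero. For each integer $L\ge1$ there is therefore a filter $(-D_L,b_0^L,b_1^L,c_L)$ of the required form, with $c_L=(1,\dots,1)^T$, such that

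$$\sup_{t\ge0}e^{t/2}|k_j^L(t)-k_j(t)|<L^{-2}.$$

The dimensions may grow with $L$, so we place all these systems in one Banach space.

Let $E_L$ be the space of pairs $\chi=(u_L,\hat u)$. Give it the matrix $H_L=(-D_L)\oplus H$, the input vectors $(b_j^L,b_j)$, and the output $\ell_L(\chi)=c_L^Tu_L-c^T\hat u$. Define

$$\|\chi\|=L\sup_{t\ge0}e^{t/2}\big(|\ell_L(e^{tH_L}\chi)|+\varrho_L|e^{tH_L}\chi|\big).$$

For sufficiently small $\varrho_L>0$, both input vectors have norm at most $1/L$. Also $\|\ell_L\|\le1/L$ and $\|e^{tH_L}\|\le e^{-t/2}$.

Let $E$ be the $\ell^2$ direct sum of the $E_L$, with the strongly continuous semigroup $\bigoplus_Le^{tH_L}$. Cut off the function $y^2$ far from its values on $\Sigma$, so that the loop is globally Lipschitz. The product of the loop with this semigroup has the attracting manifold $\Sigma\times\{0\}$, again with $\alpha<1/8$ and $\beta>1/4$.

The $L$th perturbation of the product feeds $v$ and $\xi_1$ into $E_L$ through its input vectors, and replaces $y$ by $c^Tu+\ell_L(\chi_L)$. This changes the field by $O(1/L)$ in $C^1$ on bounded sets. Gronwall's inequality and (P2) give attracting manifolds $\Sigma_L$ for large $L$. The flows on them converge in $C^1$ to the flow on $\Sigma$.

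The other summands of $E$ and the difference $\hat u-u$ decay autonomously. They therefore vanish on the compact invariant set $\Sigma_L$. On the subspace where they vanish, $y=c_L^Tu_L$. So $(\xi_0,\xi_1,u_L)$ obeys the loop with the new filter, and $u$ is merely driven by it.

It remains to discard $u$. Suppose two points of $\Sigma_L$ differ only in $u$. Their difference solves $\dot u=Hu$ and is bounded for negative time, so it is zero. A tangent vector with only a $u$ component solves the same equation. Its backward growth rate is less than $1/8$, so it too is zero. Hence discarding $u$ embeds $\Sigma_L$ in the state space of the new loop. The normal bundle of the image is a quotient of the normal bundle within this subspace, so the rates are retained. ∎

## 3. FROM THE LOOP TO GENERALIZED EIGEN-DECOMPOSITION

Fix a filter $(-D,b_0,b_1,c)$ from Lemma 3. For small $\tau,\sigma>0$, define the block matrices

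$$B=\begin{pmatrix}1&\tau&\tau^2b_0^T\\ \tau&1&\tau b_1^T/\mu\\ \tau^2b_0&\tau b_1/\mu&D\end{pmatrix},\qquad 
\hat A=\begin{pmatrix}1&0&0\\0&1+\mu&0\\0&0&\sigma^{-1}\tau^{-4}cc^T\end{pmatrix},\tag{11}$$

and put $A=B^{1/2}\hat AB^{1/2}$. For the moment $A$ has rank three. Its nonzero generalized eigenvalues are $\lambda_1=|c|^2/(\sigma\tau^4)$, $\lambda_2=1+\mu$ and $\lambda_3=1$.

**Lemma 4.** *Suppose the loop has an attracting manifold with $\alpha<1/8$ and $\beta>1/4$. Choose $\tau$ small, and then $\sigma$ small. Then (3), with $p=2$ and the pencil (11), has a diffeomorphic attracting manifold with an arbitrarily $C^1$-close flow. On it, the first column equals $\phi_1$ and the second is within $O(\sigma)$ of $\phi_3$.*

**Proof.** In the variable $Z=B^{1/2}W$, equation (3) reads

$$\dot Z=B\big(\hat AZ-Z\,\mathrm{UT}[Z^T\hat AZ]\big).$$

The first column has the equilibrium $z_1=(0,0,c/|c|)$. When it is there, the second column satisfies

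$$\dot z=B\big(A'z-(z^T\hat Az)z\big),\qquad A'=\mathrm{diag}(1,1+\mu,0).$$

Substitute $z=e_1-\sigma(\xi_0,\tau\xi_1,\tau^2u)$, and note that $e_1=B^{1/2}\phi_3$. Then

$$z^T\hat Az=1+\sigma(y^2-2\xi_0)+O(\sigma^2)=1+\sigma v+O(\sigma^2).$$

Consequently

$$\frac{d}{dt}(\xi_0,\tau\xi_1,\tau^2u)^T=B\,(v,\mu\tau\xi_1,-\tau^2u)^T+O(\sigma).$$

For fixed $\tau$, multiplying out gives

$$\begin{aligned}
\dot\xi_0&=v+\mu\tau^2\xi_1-\tau^4b_0^Tu+O(\sigma),\\
\dot\xi_1&=v+\mu\xi_1-\tau^2b_1^Tu/\mu+O(\sigma),\\
\dot u&=-Du+b_0v+b_1\xi_1+O(\sigma).
\end{aligned}$$

This is arbitrarily $C^1$-close to (4) on bounded sets, so (P1) gives the manifold for the second column.

The first column evolves independently. Its Jacobian is $B(\hat A-\lambda_1I-2\lambda_1z_1z_1^T)$, whose eigenvalues are at most $-\lambda_{\min}(B)(\lambda_1-\lambda_2)$. This bound tends to $-\infty$ as $\sigma\to0$. The manifold is therefore attracting in the full system. ∎

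We can now assemble the main result.

**Theorem 1.** *Let $f$ be any smooth vector field on a closed connected manifold, and let $\mu,\varepsilon>0$. There are a dimension $n$ and a nonempty open set of pairs $(A,B)$ of positive definite matrices with the following properties.*

1. *$\|B-I\|<\varepsilon$, all generalized eigenvalues are simple, and $|\lambda_2/\lambda_3-(1+\mu)|<\varepsilon$.*
2. *The ODE (3) with $p=2$ has an attracting manifold $\Sigma$ that carries $f$ to accuracy $\varepsilon$.*
3. *Every point of $\Sigma$ is within $\varepsilon$ of $[\phi_1\ \phi_3]$.*

**Proof.** Multiplying $A$ by a positive constant only rescales time in (3). We may therefore slow down $f$ and $\omega$ as in Section 2.1, and restore their speed at the end. Apply Lemma 3 with $\varepsilon_0=\varepsilon/2$, and then Lemma 4, with all errors sufficiently small.

By (P1), the manifold and the strict inequalities persist for all pencils near the resulting one. The positive definite pencils with simple eigenvalues form a nonempty open subset of this neighborhood. ∎

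Since $\mu$ is arbitrary, the eigenvalue of the feature actually learned can be an arbitrarily small fraction of the correct one.

## 4. CONSEQUENCES FOR THE ADAPTIVE ALGORITHMS

We first pass from the ODE to algorithm (1), under the following conditions.

**Assumption (A1).** $A_k\to A$ and $B_k\to B$.

**Assumption (A2).** $\eta_k>0$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$.

**Theorem 2.** *Take a pencil from Theorem 1 with $\varepsilon\le1/2$. There are an open set $U\supset\Sigma$ and a number $\epsilon_1>0$ with the following property. Let A1 and A2 hold, let $W_{k_0}\in U$, and suppose that $\eta_k$, $\|A_k-A\|$ and $\|B_k-B\|$ are at most $\epsilon_1$ for $k\ge k_0$. Then the iterates of (1) satisfy $\mathrm{dist}(W_k,\Sigma)\to0$. In particular, the second column does not converge to $\pm\phi_2$.*

**Proof.** A compact asymptotically stable set has a smooth proper Lyapunov function $V\ge0$ on its basin (Wilson, 1969). This function vanishes exactly on $\Sigma$, and $\dot V<0$ elsewhere. Let $U=\{V<1\}$. One step from $U$ changes $V$ by

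$$\eta_k\big(\dot V(W_k)+O(\eta_k+\|A_k-A\|+\|B_k-B\|)\big).$$

For small $\epsilon_1$, this change is negative when $V\ge1/2$, and is always less than $1/2$. The iterates therefore stay in $U$.

Fix $\theta>0$. Eventually each step with $V\ge\theta$ decreases $V$ by at least a fixed multiple of $\eta_k$, and the possible increases tend to zero. By A2, $\limsup V(W_k)\le\theta$. The last claim follows from $|\phi_3\pm\phi_2|>1$. ∎

For sample correlation matrices of bounded i.i.d. data, the conditions on $A_k$ and $B_k$ hold with probability tending to one as $k_0\to\infty$, by the strong law.

The next statement marks the boundary of Theorem 1. Its proof is a standard Lyapunov argument, included for comparison.

**Proposition 1.** *Let $A$ and $B$ be positive definite, with simple generalized eigenvalues. Every solution converges to an equilibrium for (a) the ODE (3) with $p=1$; (b) the ODE (3) with $AB=BA$; and (c) the ODE of algorithm (2).*

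**Proof.** We show inductively that each column $w$ tends to zero or to some $\pm\phi_i$ not taken by an earlier column. It is bounded, because $\frac{d}{dt}|w|^2\le C|w|^2-C^{-1}|w|^4$. Its equation is asymptotically autonomous.

We use Theorem 5.7 and Proposition 6.4 of Benaïm (1999). The limit set is connected and internally chain transitive for the limiting equation. Such a set lies in any closed invariant set on which a Lyapunov function takes finitely many values and outside which it is strictly monotone.

In (a), the field is a positive multiple of the gradient of $(w^TAw)e^{-w^TBw}$. The critical points are $0$ and the $\pm\phi_i$.

For the other cases write $w=\sum_iz_i\phi_i$, $s=w^TAw$ and $b=w^TBw$. In (b), the $\phi_i$ are orthogonal, and the coordinates already taken satisfy $\dot z_i=-sz_i/|\phi_i|^2$ in the limit. The sum of their squares is a Lyapunov function, so they vanish on the limit set. There the equation is that of (a).

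In (c), the limiting field is the gradient of

$$s-\tfrac12sb-\sum_i(w^TAw_i)(w_i^TBw),$$

where the $w_i$ are the limits of the earlier columns. At a critical point, $z_i(s+\lambda_ib)=0$ for the coordinates already taken, and $z_i(\lambda_i(2-b)-s)=0$ for the others. The only solutions are zero and the remaining $\pm\phi_i$. ∎

Thus two is the smallest number of neurons for which Theorem 1 can hold, and $\|B-I\|<\varepsilon$ cannot be improved to $B=I$.

## 5. EXAMPLES

**Chaos.** Let $f$ be the product of $k$ copies of a three-dimensional Anosov flow. A large-time map of $(f,\omega)$ preserves and uniformly expands a cone field around a $k$-dimensional bundle. This property is open in $C^1$. For small $\varepsilon$, every orbit on $\Sigma$ therefore has a $k$-dimensional space of exponentially growing perturbations. This holds on an open set of pencils, with only two neurons.

**Linear discriminant analysis.** The rank-three pencil of Lemma 4 arises from four equiprobable classes. Rescale $A$ so that $B-4A$ is positive definite. Write $A=CC^T$, where $C$ has four columns with zero sum. Give class $i$ the mean $4Ce_i$ and the covariance $B-4A$. For the input $\mathbf x$ and the one-of-four target $\mathbf d$, we have $E[\mathbf x\mathbf d^T]=C$ and $E[\mathbf x\mathbf x^T]=B$. Hence $A$ and $B$ are the scatter matrices $S_b$ and $S_m$ of Chatterjee and Roychowdhury, and the ODE of their first discriminant algorithm has the same attractors.

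These constructions give no useful bounds on $n$ or on $\lambda_1/\lambda_2$. The basins are open, but we have not shown that they are large.
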